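# Near-Bayes-Optimal Preference Exploration for Non-Satiated Gaussian Process Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization with preference exploration spends two resources: experiments, and comparisons answered by a decision-maker (DM). We give a policy that competes with the Bayes-optimal policy over the whole horizon, in both resources at once. The setting has $N$ designs, $k$ noise-free outcomes with independent Gaussian process (GP) priors, and a GP utility that satisfies a non-satiation condition with slope ratio $L$. Suppose some policy reaches Bayesian simple regret $\varepsilon$ with $n$ experiments and $m$ comparisons. Then ours reaches regret $P\varepsilon$ with $P(n+1)$ experiments, $P(m+1)$ comparisons and $P$ sessions with the DM, where $P$ is polynomial in $k$, $L$ and $\log(N(m+1)/\varepsilon)$. This holds, in polynomial time, when responses err at a constant rate and the utility is known along one reference curve. Under probit noise $\lambda$, an acquisition-function version needs no reference curve, but pays for $\lambda^2/\varepsilon^2$ further comparisons and a signal-to-noise factor. We also show that $\Omega(\log N/\log\log N)$ sessions can be necessary.

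## 1 INTRODUCTION

Bayesian optimization (BO) is often applied to experiments with several outcomes, whose relative importance is known only to a decision-maker (DM). Lin et al. (2022) formalized this as *BO with preference exploration* (BOPE). The task is to solve
$$\max_{x\in\mathcal X} g(f(x)).$$
The outcome function $f$ is learned from experiments, and the utility $g$ is learned from the DM's comparisons of real or hypothetical outcome vectors.

The central design question is which comparisons and which experiments to request. The two choices are coupled. The outcomes worth asking about depend on what is achievable, and the designs worth testing depend on what the DM wants. The two budgets can also differ by orders of magnitude. A guarantee on their sum is therefore not enough, since it could hide an enormous demand on the DM.

Lin et al. derive their strategy by approximating a one-step Bayes-optimal rule. Their theorems concern a single query over a known set of outcomes. They leave open how close a tractable policy can come to the best policy for the entire campaign.

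We answer this question up to polylogarithmic factors, for fixed $k$ and $L$, when the DM is non-satiated. Our policy draws an outcome function and a utility from the posterior and finds the best design of the pair. It tests that design and asks the DM about the design's sampled outcome. Draws whose optimum is more uncertain are kept more often. The two budgets determine only how many draws are used for each purpose.

**Contributions.** All upper bounds assume finitely many designs, independent noise-free GP outcomes, and Assumption 1 below.

- When responses err at a constant rate and a reference curve is available, we give a polynomial-time policy that matches every BOPE policy in regret, experiments and comparisons simultaneously. The loss is polynomial in $k$, $L$ and logarithms, as is the number of sessions with the DM (Theorem 1). No information gain or kernel rank enters the bounds.
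- We extend the guarantee to probit responses on a bounded outcome box, without a reference curve. This version maximizes an acquisition function (AF) and has an additional cost in comparisons (Theorem 2).
- We exhibit priors on which polylogarithmic budgets suffice, but a policy with $R$ sessions needs $N^{\Omega(1/R)}$ experiments or comparisons (Theorem 3).

## 2 OTHER RELATED WORK

Astudillo and Frazier (2020) introduced experiment selection under utility uncertainty. Astudillo et al. (2023) extend the one-step analysis of Lin et al. and prove a convergence rate on finite sets, in a model without experiments. Dubey et al. (2026) decompose regret into surrogate and preference-estimation errors. Haltia et al. (2026) combine evaluations with comparisons when the utility is known and linear. None of these results compares a policy with the full-horizon Bayes-optimal BOPE policy.

Standard guarantees for GP optimization are stated in terms of information gain (Srinivas et al., 2010; Russo and Van Roy, 2014), including those for few batches (Li and Scarlett, 2022). They do not say whether a better policy exists for the prior at hand. Competitive guarantees are known for independent arms (Guha and Munagala, 2007; Sellke and Valiant, 2026). Our objective is correlated and non-Gaussian, and it is observed through two separately budgeted channels.

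Our main lemma adapts the revealment inequality of Schramm and Steif (2010) to adaptive linear measurements of a Gaussian vector; see Gross (2022) for another extension. We also use Gaussian rotation (Pisier, 1986) and length-squared sampling (Frieze et al., 2004; Deshpande et al., 2006). Our conversion of responses to Gaussian observations is in the spirit of rejection kernels (Brennan et al., 2018). The lower bound is a form of pointer chasing (Nisan and Wigderson, 1993).

## 3 BO WITH PREFERENCE EXPLORATION

### 3.1 Workflow

The design space $\mathcal X$ has $N\ge2$ elements. An *experiment* at $x$ reveals $f(x)\in\mathbb R^k$. A *comparison* shows the DM two vectors in $\mathbb R^k$ and records a choice. A *preference exploration (PE) stage* is a run of comparisons with no experiment in between.

A policy chooses these actions adaptively and then recommends $\hat x$. Its *regret* is
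$$\mathbb E[M-g(f(\hat x))],\qquad M=\max_x g(f(x)),$$
where the expectation includes the prior. We write $x^*$ for the maximizer, with ties broken in a fixed order, and $y^*=f(x^*)$.

### 3.2 Outcome and Preference Models

The coordinates $f_1,\dots,f_k$ are independent GPs with covariance matrices $K_1,\dots,K_k$. The utility $g$ is an independent GP on $\mathbb R^k$ with continuously differentiable mean and sample paths. After rescaling outcomes and utility by a common factor, we assume that all prior variances are at most 1 and that the outcome means lie in $[-1,1]$.

Given $\varepsilon\in(0,1/2]$ and $L\ge1$, put
$$\beta=\sqrt{2\log(N/\varepsilon)},\qquad \Lambda=26(k+1)L\beta,\qquad \delta=\varepsilon/\Lambda^3,\qquad \kappa=1/(652\Lambda^3).$$
Let $\Gamma=\sup_y\|\nabla g(y)\|_\infty$.

**Assumption 1 (non-satiation).** We have $\mathbb E[((\Gamma-L)^+)^2]\le\delta^2$. Moreover, there is a set $I$ of outcomes such that:

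1. with probability at least $1-\delta$, $\partial_i g\ge1$ everywhere for all $i\in I$;
2. every outcome $j$ satisfies $K_j\preceq K_i$ for some $i\in I$.

**Assumption 2 (reference curve).** There is a known map $c:\mathbb R\to\mathbb R^k$ with $g(c(t))=t$ for all $t$, almost surely.

Assumption 2 fixes the units of utility, which ordinal responses cannot reveal. Theorem 2 does not use it.

One example is quasi-linear utility, $g(y)=y_1+h(y_2,\dots,y_k)$ with $h(0)=0$, when the outcomes share a kernel. Here $h$ can be any, possibly non-monotone, GP as above whose gradient is bounded. An RBF process with smoothly clipped inputs qualifies. Take $I=\{1\}$ and $c(t)=(t,0,\dots,0)$. Gaussian concentration of $\Gamma$ allows $L=O(\sqrt{\log(kN/\varepsilon)})$, with a constant depending on the prior of $h$.

If instead all outcomes belong to $I$, the matrices $K_j$ are unrestricted.

### 3.3 Weighted Posterior Sampling

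A *valuation* at $y$ with noise $\tau$ is an observation $g(y)+\tau\zeta$, with $\zeta$ an independent standard normal. Section A of the supplementary material (SM) shows how to simulate valuations using comparisons.

The policy conditions only on valuations and experiments, so its posterior stays Gaussian. Let $\sigma_0(y)$ and $\sigma_j(x)$ be the posterior standard deviations of $g(y)$ and $f_j(x)$, and define
$$\omega(x,y)=\Big(\sigma_0(y)^2+\sum_{j=1}^k\sigma_j(x)^2\Big)^{1/2}.$$

A *draw* samples $(\tilde f,\tilde g)$ from the posterior and returns $\tilde x=\arg\max_x\tilde g(\tilde f(x))$ and $\tilde y=\tilde f(\tilde x)$. The draw is *accepted* with probability
$$\frac{\omega(\tilde x,\tilde y)+\varepsilon}{\sqrt{k+1}+\varepsilon}.$$

Given $(n,m,\varepsilon,L)$, *weighted posterior sampling* (WPS) performs $R=\lceil\kappa^{-2}\log(\sqrt{k+1}/\varepsilon)\rceil$ rounds:

1. **PE stage.** Obtain valuations with noise $\varepsilon$ at the points $\tilde y$ of $q_g=\lceil2(2m+1)/\kappa^2\rceil$ accepted draws.
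2. **Experimentation stage.** Evaluate the designs $\tilde x$ of $q_f=\lceil2k(n+1)/\kappa^2\rceil$ accepted draws in one batch.
3. **Update.** Condition on the results of both stages.

It then recommends the design of one further draw, without the acceptance step. Asking about outcomes on a posterior sample path is the idea behind the EUBO-$\tilde f$ strategy of Lin et al. (2022).

## 4 MULTI-STEP NEAR-OPTIMAL PREFERENCE EXPLORATION

### 4.1 Responses With a Constant Error Rate

Suppose each response is correct with a fixed probability of at least $2/3$, independently of the others. This covers error-free responses and the 10% error rate simulated by Lin et al. All constants in $O(\cdot)$ below are absolute.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose some policy has regret at most $\varepsilon$ using at most $n$ experiments and $m$ comparisons. Put $\ell=\log(NkL(m+1)/\varepsilon)$. Then WPS has regret*
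$$O\big(k^{3/2}L\log(N/\varepsilon)\big)\,\varepsilon$$
*and uses*

- *$O(k^{13}L^{12}\ell^7)\,(n+1)$ experiments,*
- *$O(k^{12}L^{12}\ell^9)\,(m+1)$ comparisons,*
- *$O(k^6L^6\ell^4)$ PE stages and experiment batches.*

*Its expected number of arithmetic operations and prior evaluations is polynomial in $N,k,L,n,m,1/\varepsilon$. The conclusion also holds if the competing policy observes $2m$ exact values of $g$ in place of its comparisons.*

The competing policy may use unlimited computation and consult the DM after every experiment. Even so, the number of comparisons made by WPS does not depend on $n$, and its number of experiments does not depend on $m$. By varying these inputs, one policy follows the whole optimal trade-off between experiments and DM effort, up to the stated factors.

The proof tracks $\mathbb E\,\omega(x^*,y^*)$, the posterior uncertainty at the true optimum. Non-satiation implies that when this quantity is large, $M$ is uncertain. Any good policy estimates $M$ accurately. A revealment inequality then shows that its measurements, even in an *independent* copy of the problem, explain a noticeable fraction of the uncertainty at the optimum. Those measurements span $O(n+1)$ dimensions per outcome and $O(m+1)$ dimensions of the utility. Weighted sampling explains almost as much without knowing which measurements they are.

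### 4.2 Probit Responses

Now let the DM choose $y_1$ over $y_2$ with probability $\Phi\big((g(y_1)-g(y_2))/(\sqrt2\lambda)\big)$, for a known $\lambda>0$. We normalize $g(0)=0$, since subtracting $g(0)$ changes neither responses nor regret. Queries lie in $\mathcal Y=[-B,B]^k$, where $B\ge1+\sqrt{2\log(2kLN/\varepsilon)}$.

We keep the experimentation stage. The PE stage schedules valuations with noise $\tau$ one at a time, each maximizing over $\mathcal Y$ the AF
$$\alpha(y)=\frac1{K(y,y)+\tau^2}\;\mathbb E\left[\frac{K(y,\tilde y)^2}{\omega(\tilde x,\tilde y)+\varepsilon}\right].$$
The expectation is over an unweighted draw at the start of the round. The kernel $K$ is the covariance of $g$ given the history and the valuations already scheduled. The noise $\tau$ and the number of valuations are specified in SM §A.2 and §B.3.

**Theorem 2.** *Let Assumption 1 hold. Suppose some policy has regret at most $\varepsilon$ using at most $n$ experiments and $m$ probit comparisons in $\mathcal Y$. With $\alpha$ maximized exactly, the policy above satisfies the bounds of Theorem 1 on regret, experiments and stages. It uses at most*
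$$\mathrm{poly}(k,L,\ell')\,(1+B/\lambda)^2\,\big(m+1+\lambda^2/\varepsilon^2\big)$$
*comparisons, where $\ell'=\ell+\log(B(\lambda+1/\lambda))$.*

The term $\lambda^2/\varepsilon^2$ is the cost of measuring one utility difference to accuracy $\varepsilon$. We make no running-time claim for maximizing $\alpha$. Both theorems are proved in SM §B.

## 5 BOPE WITH FEW PE STAGES

Lin et al. found that one PE stage performed about as well as several on their benchmarks. The next result shows that this cannot hold for all priors, even when responses are error-free and experiments are fully sequential.

**Theorem 3.** *For every sufficiently large integer $T$ there is a prior with $k=2$ and $N=2^{T+1}-1$, satisfying Assumptions 1 and 2 with $L=1$ and $\varepsilon=e^{-T^2/6}$, such that:*

1. *WPS has regret at most $e^{-T^2/7}$ using $\mathrm{poly}(T)$ experiments and comparisons.*
2. *Every policy with at most $R$ PE stages and at most $Q$ experiments and comparisons in total has regret at least $e^{-3T\log T}$, whenever $1\le Q\le2^{\lfloor T/(4R+2)\rfloor}/12$.*

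On these priors, a single PE stage requires a budget of $\Omega(N^{1/6})$ to approach the regret of WPS. A polylogarithmic budget requires $\Omega(\log N/\log\log N)$ stages.

## 6 CONCLUSION

For non-satiated GP utilities, experiments and preference queries can be planned jointly without lookahead. A few stages built from posterior sample paths match the best sequential policy in both budgets, up to the factors in Theorems 1 and 2.

The exponents are large and are not intended as practical budgets. The guarantees inflate the regret as well as the budgets. They do not cover satiable utilities or noisy experiments, and they concern WPS rather than EUBO. Removing the reference curve from Theorem 1, or the additive term from Theorem 2, remains open.

---

# Supplementary Material

## A DETAILS ON VALUATIONS

We call a policy *ideal* if it receives exact Gaussian valuations. Fix a small $\eta>0$.

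### A.1 Constant Error Rate

In the ideal run, $g(y)$ lies within $1/\eta$ of its posterior mean except with probability $\eta^2$. Bisect this interval by comparing $y$ with points $c(t)$, until its length is at most $\eta\varepsilon$. Use majority votes so that the bisection errs with probability at most $\eta$.

Add $\mathcal N(0,\varepsilon^2)$ noise to the result and retain only the sum. If the bisection succeeded, the sum is within $\eta$ of $\mathcal N(g(y),\varepsilon^2)$ in total variation. The simulation therefore fails with probability at most $3\eta$ and uses $O(\log^2(1/(\eta\varepsilon)))$ comparisons.

### A.2 Probit Responses

**Lemma 1.** *Suppose $\Gamma\le L+1$ and $y\in\mathcal Y$. Then $O(\log^2(1/\eta))$ probit comparisons in $\mathcal Y$ simulate a valuation at $y$ to total variation $3\eta$. Its noise $\tau$ is known, does not depend on $y$, and satisfies $\lambda\le\tau=O((\lambda+kLB)\log^{3/2}(1/\eta))$.*

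*Proof.* Let $r=\lceil C\log(1/\eta)\rceil$ for a large constant $C$. Divide the segment from $0$ to $y$ into $p=\lceil(L+1)kB/\lambda\rceil$ equal pieces. The utility increment $\Delta$ across a piece has $|\Delta|\le\lambda$. A $\pm1$ response comparing its endpoints has mean $q=\operatorname{erf}(\Delta/2\lambda)$, so $|q|\le0.53$.

The series $\operatorname{erf}^{-1}(q)=\sum_{j\ge1}b_jq^j$ converges on $(-1,1)$ and has nonnegative coefficients (Carlitz, 1963). Evaluating it at $1-1/r$ and at $0.8$ gives
$$\sum_{j\le r}b_j\le4r,\qquad \sum_{j>r}b_j|q|^j\le(2/3)^r.$$
Choose a piece uniformly, collect responses $s_1,\dots,s_r$ on it, and set
$$X=2\lambda p\sum_{j\le r}b_js_1\cdots s_j.$$
Then $|X|\le D:=8\lambda pr$ and $|\mathbb EX-g(y)|\le2\lambda p(2/3)^r$.

Take independent copies $X_1,\dots,X_r$. Put $\tau=2D\sqrt r$ and $d=D/\tau\le1/2$. With $\mathrm{He}_j$ the Hermite polynomials and $\varphi$ the standard normal density, define
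$$\pi(z)=\varphi(z)\sum_{j=0}^r\frac{\mathrm{He}_j(z)}{j!}\,\frac{X_1\cdots X_j}{\tau^j}.$$
This function integrates to 1. Its expectation is a truncation of the Hermite expansion of the $\mathcal N(\mathbb EX/\tau,1)$ density, with $L^1$ error at most $2^{-r}$.

The terms with $j\ge1$ have total absolute value at most $\varphi(z)(e^{|z|d+d^2/2}-1)$. Hence $\pi(z)\ge0$ for $|z|\le\sqrt r$, and $\int\pi^-\le e^{-\Omega(r)}$. Draw $Z$ with density proportional to $\pi^+$ and return $\tau Z$. Passing from $\pi$ to this density costs $2\int\pi^-$ in $L^1$. The bias of $X$ costs at most $(2/3)^r$ in total variation. Each of the three errors is at most $\eta$ for large $C$. ∎

### A.3 Reduction to the Ideal Policy

If the ideal policy requests $Q$ valuations, choose $\eta\le\varepsilon^2/(3Q)$. We can take $\log(1/\eta)=O(\ell)$ in Theorem 1. In Theorem 2 we can take $\log(1/\eta)=O(\ell')$, because $Q$ depends only polylogarithmically on $1/\eta$.

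Since $\mathbb P(\Gamma>L+1)\le\delta^2$, the real and ideal runs can be coupled to agree outside an event of probability $2\varepsilon^2$. Any recommendation loses at most $2\Gamma\sum_j\max_x|f_j(x)|$, whose $L^2$ norm is $O(\Lambda)$. By Cauchy–Schwarz, simulation adds $O(\Lambda\varepsilon)$ to the regret. It therefore suffices to analyze ideal policies.

## B THEORETICAL RESULTS

### B.1 A General Progress Bound

Represent the prior by a standard Gaussian (isonormal) element $a$ over a separable Hilbert space $\bigoplus_{j=0}^k\mathcal H_j$. Block $j\ge1$ generates $f_j$. Block 0 generates $g$ and has a separate coordinate for each valuation noise.

Every observation is an adaptively chosen linear functional within one block. By successive Gaussian conditioning, $a$ remains standard Gaussian on the orthogonal complement of the observed directions. Given the history $\mathcal F$ at the start of a round, we let $\mathcal H$ denote this complement and write
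$$f_j(x)=\mu_j(x)+\langle v_j(x),a\rangle,\qquad g(y)=\mu_0(y)+\langle v_0(y),a\rangle,$$
with all $v_j$ in $\mathcal H$. The blocks remain independent, and $|v_j|=\sigma_j$.

Put $v_0^*=v_0(y^*)$, $v_j^*=v_j(x^*)$ and $\omega=\omega(x^*,y^*)$. For a subspace $V=\bigoplus_jV_j$, with orthogonal projections $\Pi$, define
$$\omega_V=\Big(\sum_j|\Pi_{V_j}v_j^*|^2\Big)^{1/2},\qquad w=\omega+\varepsilon,\qquad S=\mathbb E[w\mid\mathcal F],$$
$$\Psi_j(V_j)=\mathbb E\big[|\Pi_{V_j}v_j^*|^2/w\mid\mathcal F\big],\qquad \Psi(V)=\sum_j\Psi_j(V_j).$$
Finally, let $s=\mathbb E\omega$ and $u=\mathbb E|M-M'|$, where $M'$ is an independent copy of $M$ given $\mathcal F$. These two expectations also average over $\mathcal F$.

**Lemma 2.** *Under Assumption 1, $Ls\le\Lambda(u+\varepsilon)$.*

*Proof.* Fix $i\in I\cup\{0\}$ and let $h=1/(2\beta)$. Replace block $i$ of the residual by $\sqrt{1-h^2}\,a_i+ha_i'$, with $a_i'$ independent. The new maximum $M''$ has the same conditional law as $M$. The triangle inequality through an independent copy gives
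$$\mathbb E(M''-M)^+=\tfrac12\mathbb E|M''-M|\le u.$$

Let $\xi_x$ be the standardized residual of $f_i(x)$. For $i=0$, use that of $g(f(x))$ given $f$. Then $\mathbb P(\max_x\xi_x>\beta)\le\varepsilon$. At $x^*$, the perturbed quantity changes by
$$|v_i^*|\Big(h\zeta-\big(1-\sqrt{1-h^2}\big)\xi_{x^*}\Big),$$
where $\zeta$ is standard normal and independent of $a$. This is at least $|v_i^*|/(4\beta)$ when $\zeta\ge1$ and $\xi_{x^*}\le\beta$. Outside an event of probability $\delta$, the utility of $x^*$ then rises by at least as much. Since $|v_i^*|\le1$,
$$u\ge\frac{\Phi(-1)}{4\beta}\big(\mathbb E|v_i^*|-\varepsilon-\delta\big),\qquad\text{so}\qquad \mathbb E|v_i^*|\le26\beta u+2\varepsilon.$$

All outcomes are observed at the same designs, and a posterior variance is a minimum of quadratic forms in the prior covariance. Thus $K_j\preceq K_i$ implies $\sigma_j\le\sigma_i$, and the bound holds for all $k+1$ blocks. Summing proves the lemma. ∎

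Let $M^{V,t}$ be the maximum after replacing the component $a_V$ by $a_V\cos t+a_V'\sin t$, with $a'$ independent.

**Lemma 3.** *Let $V=\bigoplus_jV_j$ be fixed, and either finite-dimensional or equal to $\mathcal H$. Conditionally on $\mathcal F$,*
$$\mathbb E|M-M^{V,t}|\le t\sqrt{2/\pi}\,\Big(L\,\mathbb E\omega_V+\sqrt{k+1}\,\mathbb E(\Gamma-L)^+\Big).$$

*Proof.* Along the rotation, the utility function is a smoothly varying linear combination of finitely many $C^1$ functions. So the utility of each design is $C^1$ in the angle. The maximum is absolutely continuous, and its derivative agrees almost everywhere with that of the current maximizer.

At each angle the position is standard Gaussian, and the velocity is an independent standard Gaussian on $V$. Given the position, the derivative is therefore centered normal with standard deviation
$$\Big|\Pi_V\Big(v_0^*+\sum_j\partial_jg(y^*)v_j^*\Big)\Big|\le\big(L+(\Gamma-L)^+\big)\omega_V.$$
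Integrate over the angle and use $\omega_V\le\sqrt{k+1}$. ∎

**Lemma 4.** *Suppose a randomized procedure makes finitely many adaptive linear measurements of $a$, spanning $V$, and outputs $\hat M$. Let $V'$ be an independent copy of $V$. For an integer $J\ge1$, let $t=\arccos e^{-1/J}$. Conditionally on $\mathcal F$,*
$$\mathbb E|M-M'|\le2\,\mathbb E|M-\hat M|+2J\,\mathbb E|M-M^{V',\pi/2}|+3.2\,\mathbb E|M-M^{\mathcal H,t}|.$$

*Proof.* Let $\mathcal T$ be the procedure's transcript, including its random seed. Expand $F=\mathbf 1\{M>z\}$ in Wiener chaos as $\sum_{j\ge0}F_j$. Write $A_j$ for the symmetric tensor of $F_j$, so that $\|F_j\|_2^2=j!|A_j|^2$.

Given $\mathcal T$, the component $a_{V^\perp}$ is standard Gaussian. As a function of this component, $F_j$ has a degree-$j$ chaos term with tensor $\Pi_{V^\perp}^{\otimes j}A_j$, whatever the observed values. For $j\ge1$, the squared norm of that term is at most $\operatorname{Var}(F_j\mid\mathcal T)$. Hence
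$$\|\mathbb E[F_j\mid\mathcal T]\|_2^2\le j!|A_j|^2-j!\,\mathbb E\big|\Pi_{V^\perp}^{\otimes j}A_j\big|^2.\tag{1}$$
In infinite dimensions, prove (1) for polynomials in finitely many coordinates and pass to the limit in $L^2$.

The right side of (1) depends only on the law of $V$, so we may replace $V$ by $V'$. Its sum over $j$ is
$$\mathbb E\operatorname{Var}(F\mid V',a_{V'^\perp})=\tfrac12\mathbb E(F-F^{V',\pi/2})^2.$$
For the high degrees,
$$(1-e^{-1})\sum_{j>J}\|F_j\|_2^2\le\sum_j(1-e^{-j/J})\|F_j\|_2^2=\tfrac12\mathbb E(F-F^{\mathcal H,t})^2.$$
The law of total variance and Cauchy–Schwarz give
$$\operatorname{Var}F\le\mathbb E\big(F-\mathbf 1\{\hat M>z\}\big)^2+2J\sum_{j=1}^J\|\mathbb E[F_j\mid\mathcal T]\|_2^2+2\sum_{j>J}\|F_j\|_2^2.$$
Substitute the preceding bounds and $\operatorname{Var}F=\frac12\mathbb E(F-F')^2$. Then integrate over $z$, using $\int(\mathbf 1\{p>z\}-\mathbf 1\{q>z\})^2dz=|p-q|$. ∎

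**Proposition 1.** *Let Assumption 1 hold. Suppose a procedure makes finitely many adaptive linear measurements, each within one block, and outputs $\hat M$ with $\mathbb E|M-\hat M|\le3\varepsilon$. Suppose that in each round a policy observes a subspace $W=\bigoplus_jW_j$, chosen independently of $a$ given $\mathcal F$, such that*
$$\mathbb E[\Psi(W)\mid\mathcal F]\ge\Psi(V)-\kappa^2S\tag{2}$$
*for every residual subspace $V$ that the procedure can span. After $R$ rounds, the design of a posterior draw has regret at most $83\sqrt{k+1}\,\beta\Lambda\varepsilon$.*

*Proof.* Given $\mathcal F$, the procedure is still an adaptive linear procedure on the residual. Its conditional error averages to at most $3\varepsilon$. Let $V'$ be its subspace in a conditionally independent copy of the problem, and put $\theta=\mathbb E\omega_{V'}$.

Apply Lemmas 3 and 4 with $J=\lceil64\Lambda^2\rceil$, noting that $\arccos e^{-1/J}\le\sqrt{2/J}$. Averaging over $\mathcal F$ gives
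$$u\le6\varepsilon+163\Lambda^2L\theta+\frac{Ls}{2\Lambda}+164\Lambda^2\sqrt{k+1}\,\delta.$$
The last term is at most $3\varepsilon$. Lemma 2 now yields
$$\theta\ge2\kappa(s-20\Lambda\varepsilon/L).\tag{3}$$

After the round, the uncertainty at the true optimum is $(\omega^2-\omega_W^2)^{1/2}\le\omega-\omega_W^2/(2w)$. Call its mean $s'$. We also have $\omega_V^2/w\ge2\kappa\omega_V-\kappa^2w$. Averaging (2) over $V=V'$ and using (3),
$$s-s'\ge\tfrac12\mathbb E\Psi(W)\ge\kappa\theta-\kappa^2(s+\varepsilon)\ge\kappa^2\big(s-40\Lambda\varepsilon/L-\varepsilon\big).$$
Initially $s\le\sqrt{k+1}$. After $R$ rounds, $s\le40\Lambda\varepsilon/L+2\varepsilon\le41\Lambda\varepsilon/L$.

Given the final history, the draw $(\tilde f,\tilde g)$ is an independent copy of $(f,g)$. Its regret therefore equals
$$\mathbb E[\tilde g(\tilde y)-g(\tilde y)]+\mathbb E[g(\tilde y)-g(f(\tilde x))].$$
Any $N$ standard normals satisfy $\mathbb E\max_x(|\xi_x|-\beta)^+\le\varepsilon$. So the first term is at most $\beta\,\mathbb E|v_0^*|+\varepsilon$. Likewise,
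$$\mathbb E\big[\|\tilde y-f(\tilde x)\|_1\mid\mathcal F\big]\le\sum_{j\ge1}\Big((\beta+1)\mathbb E[|v_j^*|\mid\mathcal F]+\varepsilon\Big)\le k(\beta+2).$$
This distance is conditionally independent of $\Gamma$. The regret is thus at most
$$L(\beta+1)\sqrt{k+1}\,s+(Lk+1)\varepsilon+k(\beta+2)\delta\le83\sqrt{k+1}\,\beta\Lambda\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 1

The following is the sampling bound of Deshpande et al. (2006), adapted to weights and observation noise.

**Lemma 5.** *Let $v$ be a random vector and $w>0$ a random weight with finite mean $S$ and $w\ge|v|+\tau$. Draw $(v_i,w_i)$, $i\le q$, independently from their joint law reweighted by $w/S$. Let $W=\operatorname{span}\{v_i+\tau n_i\}$, where the $n_i$ are orthonormal and orthogonal to all values of $v$. For every subspace $V$ of dimension at most $r$,*
$$\mathbb E\big[|\Pi_Wv|^2/w\big]\ge\mathbb E\big[|\Pi_Vv|^2/w\big]-rS/q.$$

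*Proof.* Let $\nu_1\ge\nu_2\ge\cdots$ be the positive eigenvalues of $\mathbb E[vv^\top/w]$, with unit eigenvectors $e_l$. Define
$$\hat e_l=\frac S{q\nu_l}\sum_{i=1}^q\frac{\langle v_i,e_l\rangle}{w_i^2}(v_i+\tau n_i)\in W.$$
The part involving the $v_i$ is an average of independent vectors with mean $e_l$. The noise terms are orthogonal to it and to each other. Hence
$$\mathbb E|\hat e_l-e_l|^2\le\frac S{q\nu_l^2}\,\mathbb E\frac{(|v|^2+\tau^2)\langle v,e_l\rangle^2}{w^3}\le\frac S{q\nu_l}.$$
Approximate $v$ by $\sum_{l\le r}\langle v,e_l\rangle\hat e_l$. Cross terms vanish in the eigenbasis, so
$$\mathbb E\big[|\Pi_{W^\perp}v|^2/w\big]\le\sum_{l\le r}\nu_l\,\mathbb E|\hat e_l-e_l|^2+\sum_{l>r}\nu_l\le\frac{rS}q+\sum_{l>r}\nu_l.$$
Finally, $\mathbb E[|\Pi_Vv|^2/w]\le\sum_{l\le r}\nu_l$. ∎

*Proof of Theorem 1.* Simulate the competing policy using exact values of $g$ at its at most $2m$ query points. Then observe $f(\hat x)$, followed by $\hat M=g(f(\hat x))$. This is an adaptive linear procedure with $\mathbb E|M-\hat M|\le\varepsilon$. Its subspaces satisfy $\dim V_0\le2m+1$ and $\dim V_j\le n+1$ for $j\ge1$.

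Accepted draws have the posterior law of $(x^*,y^*)$ reweighted by $w/S$. Apply Lemma 5 in each block, with $\tau=\varepsilon$ in block 0 and $\tau=0$ elsewhere. The total loss is at most
$$\Big(\frac{2m+1}{q_g}+\frac{k(n+1)}{q_f}\Big)S\le\kappa^2S,$$
which is (2). Proposition 1 and §A.3 give the regret bound.

WPS uses $Rq_f$ experiments and $O(Rq_g\ell^2)$ comparisons. The stated counts follow from $\kappa^{-2}=O(k^6L^6\ell^3)$. Each accepted draw needs $O(\sqrt k/\varepsilon)$ attempts in expectation. An attempt samples $\tilde f$ at $N$ designs and $\tilde g$ at $N$ outcomes, which takes polynomial time. ∎

### B.3 Proof of Theorem 2

A probit response is the sign of the difference of two valuations with noise $\lambda$. Simulate the competing policy in this way and observe $f(\hat x)$. Let $\hat M$ be the average of $\lceil\lambda^2/\varepsilon^2\rceil$ further such valuations at the projection of $f(\hat x)$ onto $\mathcal Y$.

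The projection contributes expected error at most $(L+1)kNe^{-(B-1)^2/2}\le\varepsilon$. The regret and the averaging contribute at most $\varepsilon$ each, so $\mathbb E|M-\hat M|\le3\varepsilon$. The subspace $V_0$ is spanned by at most $r_0=2m+\lceil\lambda^2/\varepsilon^2\rceil$ vectors $v_0(y_i)+\lambda n_i$, with $y_i\in\mathcal Y$.

Let $W_0$ span the valuations our policy has scheduled so far in the round. Scheduling another at $y$ increases $\Psi_0(W_0)$ by exactly $\alpha(y)$. The vectors $z_i=\Pi_{W_0^\perp}v_0(y_i)+\lambda n_i$ have Gram matrix at least $\lambda^2$ times the identity. Therefore
$$\Pi_{V_0+W_0}-\Pi_{W_0}\preceq\lambda^{-2}\sum_iz_iz_i^\top,$$
and so
$$\Psi_0(V_0)-\Psi_0(W_0)\le\frac{r_0(1+\tau^2)}{\lambda^2}\max_{y\in\mathcal Y}\alpha(y).$$

Each greedy step thus removes at least a fraction $\lambda^2/(r_0(1+\tau^2))$ of any remaining deficit. The initial deficit is at most $S$. We schedule
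$$\big\lceil r_0(1+\tau^2)\lambda^{-2}\log(2/\kappa^2)\big\rceil$$
valuations per round, which leaves a deficit of at most $\kappa^2S/2$. By Lemma 5, the outcome blocks lose at most another $\kappa^2S/2$. So (2) holds, and Proposition 1 and §A.3 bound the regret. Lemma 1 gives the number of comparisons. ∎

### B.4 Proof of Theorem 3

**The prior.** Designs are strings over $\{\pm1\}$ of length at most $T$, viewed as nodes of a binary tree. Each internal node $v$ carries an independent standard normal $\xi_v$. Set $\gamma=1/(40T^2)$, $\chi=1/(20T)$, and
$$U(x)=\frac1N\sum_{j\le|x|}\gamma^jx_j\,\xi_{x_{<j}}.$$
Let $f_1(x)$ be the sum of the odd-indexed terms and $h_x$ the sum of the even-indexed terms. Let $f_2$ assign distinct known labels in $\{1/N,\dots,1\}$.

Choose a $C^1$ function $0\le\psi\le1$, supported in $(-1/2,1/2)$, with $\psi(0)=1$ and $|\psi'|\le4$. Put
$$g(y)=y_1+\sum_x\psi\big(N(y_2-f_2(x))\big)\,h_x.$$
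Then $g(f(x))=U(x)$ and $\Gamma\le\max(1,\max_v|\xi_v|/T)$. For large $T$, $\|(\Gamma-1)^+\|_2\le e^{-T^2/5}\le\delta$. Both assumptions therefore hold, with $I=\{1\}$ and $c(t)=(t,0)$.

The event $G=\{\max_v|\xi_v|\le T\}$ fails with probability at most $2^{T+1}e^{-T^2/2}$. Call the child of $v$ selected by $\operatorname{sign}\xi_v$ *favored*. On $G$, if $|\xi_v|\ge\chi$, every design in the other child's subtree has utility at most $U(v)$, because $T\gamma/(1-\gamma)\le\chi$. The favored child has utility at least $U(v)+\chi\gamma^T/N$.

**Part 1.** Search from the root, following the favored child, and also the other child when $|\xi_v|<\chi$. Given its ancestors' variables, $\xi_v$ is determined by one experiment or one exact value of $g$. Stop after $T^3$ internal nodes and recommend the best design found.

Each branching adds at most one root-to-leaf path. The search is thus cut short only if at least $T^2$ of its first $T^3$ fresh normals have $|\xi_v|<\chi$. This has probability at most $(eT\chi)^{T^2}\le e^{-T^2}$. Otherwise, on $G$, the search finds the optimum. By Cauchy–Schwarz its regret is at most $e^{-T^2/6}$ for large $T$. Theorem 1, in its exact-value form, proves part 1.

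**Part 2.** Let $x^\circ$ be the leaf reached by always following the favored child. An experiment *touches* its design. A comparison touches the at most two designs whose bumps contain its query points. Count the recommendation as one more touch in the last stage. There are at most $3Q$ touches, in at most $2R+1$ stages that alternate between $f$ and $g$.

Let $b=\lfloor T/(4R+2)\rfloor$. Let $E_i$ be the event that, for each $i'\le i$, no design touched in stage $i'$ begins with the first $2bi'$ symbols of $x^\circ$.

Let $v$ be the prefix of $x^\circ$ of length $2b(i-1)$. Condition on the policy's randomness, on $v$, and on all variables outside the subtree rooted at $v$. These determine whether $E_{i-1}$ holds. On that event, no variable in the subtree has been used.

Condition further on the subtree's variables belonging to the function queried in stage $i$. The touches of that stage are now determined. For one of them to violate $E_i$, it must match the signs of $b$ independent variables belonging to the other function. This has probability at most $2^{-b}$. Summing over all touches gives
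$$\mathbb P(\hat x=x^\circ)\le3Q\,2^{-b}\le\tfrac14.$$

The probability that some node on the path to $x^\circ$ has $|\xi_v|<\chi$ is at most $T\chi=1/20$. If none does and $G$ holds, every other design is worse than $x^\circ$ by at least $\chi\gamma^T/N$. The regret is therefore at least $\chi\gamma^T/(2N)\ge e^{-3T\log T}$ for large $T$. ∎
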